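\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\setenumerate{label=(\roman*),itemsep=3pt,topsep=3pt}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lsc}{\textit{lsc}}
\newcommand{\usc}{\textit{usc}}
\newcommand{\FPTusc}{\textit{FPTusc}}
\DeclareMathOperator{\Gr}{Gr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Backward Induction without a Terminal Stage, with Applications to Discontinuous and Robust Stochastic Games}
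\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies backward recursions that have no terminal stage. Berge's maximum theorem and its generalizations produce solution multifunctions that are upper semicontinuous and have nonempty compact values. We prove that this property suffices to carry out backward induction over an infinite horizon on a Borel state space, provided that the data are measurable and the transitions from each state are dominated by a measure. The recursion need not be convex-valued, monotone, or contracting, and it may depend nonlinearly on the continuation values. As a consequence, subgame-perfect equilibria exist for a class of discounted stochastic games in which (i) costs may be discontinuous, (ii) action sets may be noncompact, and (iii) each player optimizes against the worst of infinitely many transition laws. The strategies depend only on past and present states and use no public randomization. They are universally measurable, and an example shows that Borel equilibria may fail to exist. Applications to inventory competition with setup costs and to time-inconsistent control are given.

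\medskip
\noindent\textbf{Keywords:} Berge's maximum theorem; backward induction; stochastic game; robust optimization; inventory control
\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the passage from one-step optimization and equilibrium problems to their infinite-horizon versions. Let $X$ be a state space and $Y$ a compact metric space, whose points describe decisions and their values. For a state $x$ and a function $f:X\to Y$ describing what happens at the next state, let $R(x,f)\subset Y$ be the set of solutions of the one-step problem. We look for a measurable function $v$ of finite sequences of states such that
\begin{equation}\label{eq:rec}
 v(x_0,\dots,x_t)\in R\bigl(x_t,\,v(x_0,\dots,x_t,\,\cdot\,)\bigr),\qquad t=0,1,\dots.
\end{equation}

The standard source of information about $R$ is Berge's maximum theorem~\cite{berge}. Tian and Zhou~\cite{tz} extended it to discontinuous objective functions. Feinberg, Kasyanov, and Kraemer~\cite{fkk} allowed discontinuous objectives and noncompact decision sets simultaneously, and applied their theorem to finite-horizon inventory control with setup costs and to one-step minimax problems. With $f$ as the parameter, such results say that $R(x,\cdot)$ is upper semicontinuous and has nonempty compact values. For a finite horizon, \eqref{eq:rec} is then solved by measurable selection, starting from the last stage. For an infinite horizon and a single time-consistent decision maker, contraction or monotonicity of the optimality operator replaces the last stage. Neither is available when there are several decision makers, or when preferences change over time. On an uncountable state space, a diagonal argument is also unavailable, because finite-horizon solutions may have no pointwise convergent subsequence.

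For discounted stochastic games, Mertens and Parthasarathy~\cite{mp} overcame this difficulty for compact action sets, payoffs continuous in the actions, and transitions continuous in the actions in total variation. Solan~\cite{solan}, Maitra and Sudderth~\cite{ms}, and Levy~\cite{levy15} gave other proofs and extensions. Harris, Reny, and Robson~\cite{hrr} treated continuous dynamic games with public randomization, and He and Sun~\cite{hs} replaced public randomization with atomless moves of nature. These works concern payoffs that are continuous in the actions and players who evaluate the future by expectations. The latter feature allows one to take limits of integrals of continuation values and to recover admissible continuations by convexity. Example~\ref{ex:nonclosed} shows that the resulting closedness property fails for nonlinear evaluations. He~\cite{he} obtained stationary equilibria for discontinuous payoffs under structural assumptions on the transitions. Some such assumptions are needed, since stationary equilibria may not exist even for finite action sets~\cite{levy13,lm}. Karde\c{s}, Ord\'o\~nez, and Hall~\cite{koh} proved existence of equilibria in robust stochastic games with finitely many states and actions. Outside game theory, backward difference equations have been solved on infinite horizons under Lipschitz and discounting assumptions~\cite{ac}, and backward difference inclusions have been studied on finite horizons~\cite{af}.

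The main result of this paper, Theorem~\ref{thm:main}, states that the conclusion of the maximum theorem is itself sufficient for \eqref{eq:rec} to have a measurable solution. Upper semicontinuity is required only with respect to essentially uniform convergence of $f$ under a reference measure, which may depend on the current state. The proof does not take limits of finite-horizon solutions. We consider families of compact sets, one set for each history, with the property that every continuation chosen from the family admits a one-step solution in the family. Minimal families with this property exist, and we show that they consist of single points.

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:main} proves the main theorem. Section~\ref{sec:games} deduces existence of subgame-perfect equilibria in stochastic games with discontinuous costs, noncompact action sets, and model uncertainty (Theorem~\ref{thm:game}). Section~\ref{sec:examples} shows that upper semicontinuity cannot be omitted, that solutions may have to depend on past states, and that universal measurability cannot be improved to Borel measurability. Section~\ref{sec:inventory} treats robust inventory control with setup costs, a direction proposed in~\cite[Section 7]{fkk}, for any finite number of competing firms. Section~\ref{sec:consistent} proves existence of nonrandomized consistent policies for time-inconsistent control.

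Two older ideas are related to the proof. Showing that a minimal invariant set is a single point is the method of Kirk's fixed point theorem~\cite{kirk}, although the geometric reasons used there are absent here. Rabern, Rabern, and Macauley~\cite{rrm} showed, in their work on semantic paradoxes, that arbitrary truth functions on a tree admit a consistent assignment. This is a two-valued form of \eqref{eq:rec} without measurability requirements.

\section{Notation}\label{sec:notation}

Let $\NN=\{1,2,\dots\}$. A \emph{Borel space} is a Borel subset of a Polish space. For a Borel space $A$, the set $\PP(A)$ of probability measures carries the topology of weak convergence. We abbreviate upper and lower semicontinuity by \usc{} and \lsc{}. For a Borel space $\Omega$ and a compact metric space $Y$, a multifunction $C:\Omega\to2^Y$ is called \emph{Borel compact} if its graph $\Gr(C)$ is Borel and its values are compact, possibly empty. We use the following facts.

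\begin{enumerate}[label=(F\arabic*)]
\item If $C$ is Borel compact, then the set $\{\omega:C(\omega)\ne\emptyset\}$ is Borel, and on this set $C$ has a sequence of Borel selectors whose values are dense in $C(\omega)$ for each $\omega$ \cite[Theorems 28.8 and 12.13]{kechris}.
\item A multifunction between Borel spaces with a Borel graph and nonempty values has a universally measurable selector \cite[Proposition 7.49]{bs}.
\item Borel measurability and universal measurability are each preserved by composition and by integration against stochastic kernels of the same kind \cite[Chapter 7]{bs}.
\end{enumerate}

Let $u$ be a real function of a parameter $\theta$ and a decision $a$, both ranging over topological spaces. It is \emph{feasible path transfer upper semicontinuous} (\FPTusc) if, whenever $u(\theta,a)<r$, every $\theta'$ in some neighborhood of $\theta$ has a decision $a'$ with $u(\theta',a')<r$.

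\begin{enumerate}[label=(F\arabic*),start=4]
\item The function $u^*(\theta)=\inf_a u(\theta,a)$ is \usc{} if and only if $u$ is \FPTusc{}; see \cite{tz} and \cite[Theorem 1]{fkk}. If, in addition, $u$ is \lsc{} and the decision space is nonempty and compact, then $u^*$ is continuous, and the multifunction of minimizers is \usc{} with nonempty compact values. This is a case of \cite[Theorem 8]{fkk}.
\end{enumerate}

Throughout the paper, $X$ is a nonempty Borel space. Let $H_t=X^{t+1}$, and let $H$ be the disjoint union of the sets $H_t$, $t\ge0$. Elements of $H$ are \emph{histories}. We write $x_h$ for the last state of $h$, and $(h,z)$ for $h$ followed by the state $z$.

\section{Backward induction over an infinite horizon}\label{sec:main}

Section~\ref{sub:statement} states the main theorem. Section~\ref{sub:minimal} constructs solutions at almost all histories, and Section~\ref{sub:everywhere} removes the exceptional sets.

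\subsection{Existence of solutions}\label{sub:statement}

Let $(Y,d)$ be a nonempty compact metric space, and let $\lambda(dz|x)$ be a Borel stochastic kernel on $X$. For Borel functions $f,g:X\to Y$, let $d_x(f,g)$ be the essential supremum of $d(f(z),g(z))$ with respect to $\lambda(dz|x)$.

\begin{definition}[Berge recursion]\label{def:rec}
A \emph{Berge recursion} assigns a nonempty set $R(x,f)\subset Y$ to each $x\in X$ and each Borel $f:X\to Y$ so that the following conditions hold:
\begin{enumerate}[label=(R\arabic*)]
\item if $d_x(f_n,f)\to0$, $y_n\in R(x,f_n)$, and $y_n\to y$, then $y\in R(x,f)$;
\item for each Borel space $\Omega$ and each Borel function $g:\Omega\times X\to Y$, the set $\{(x,\omega,y):y\in R(x,g(\omega,\cdot))\}$ is Borel.
\end{enumerate}
\end{definition}

Since $Y$ is compact, (R1) says exactly that $R(x,\cdot)$ is compact-valued and \usc{} for the pseudometric $d_x$. It implies that $R(x,f)=R(x,g)$ if $d_x(f,g)=0$. For a universally measurable $f$, we may therefore define $R(x,f)$ by using any Borel function equal to $f$ almost everywhere with respect to $\lambda(\cdot|x)$. No continuity in $x$ is assumed.

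For $p\in\PP(X)$, let $P^p_t$ be the distribution on $H_t$ of the Markov chain with initial distribution $p$ and transition kernel $\lambda$.

\begin{theorem}[Backward induction without a terminal stage]\label{thm:main}
For every Berge recursion, the following statements hold.
\begin{enumerate}
\item For each $p\in\PP(X)$, there is a Borel function $v:H\to Y$ satisfying \eqref{eq:rec} at $P^p_t$-almost every history, for every $t$.
\item There is a universally measurable function $v:H\to Y$ satisfying \eqref{eq:rec} at every history.
\item If $\lambda(\cdot|x)$ does not depend on $x$, then there is a Borel function $v:H\to Y$ satisfying \eqref{eq:rec} at every history.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sub:everywhere}.

\subsection{Minimal invariant families}\label{sub:minimal}

Fix $p$ and write $P_t=P_t^p$. In this subsection, ``a.e.'' on $H_t$ refers to $P_t$. For a Borel compact multifunction $C:H_t\to2^Y$ that is nonempty a.e., let $S(C)$ be the set of Borel functions $g:H_t\to Y$ with $g(h)\in C(h)$ a.e. This set is nonempty by (F1). For $g\in S(C)$ and a Borel function $\eta:H_t\to(0,\infty)$, put
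\[
 C[g,\eta](h)=\{y\in C(h):d(y,g(h))\le\eta(h)\}.
\]
This multifunction is again Borel compact and nonempty a.e. For a Borel function $f:H_{t+1}\to Y$, put
\[
 Rf(h)=R(x_h,f(h,\cdot)),\qquad h\in H_t.
\]
By (R1) and (R2), $Rf$ is Borel compact.

\begin{definition}[Invariant family]\label{def:inv}
A sequence $G=(G_t)_{t\ge0}$ of Borel compact multifunctions $G_t:H_t\to2^Y$, each nonempty a.e., is an \emph{invariant family} if
\begin{equation}\label{eq:inv}
 Rf(h)\cap G_t(h)\ne\emptyset\quad\text{a.e.,}\qquad\text{for all }t\ge0\text{ and }f\in S(G_{t+1}).
\end{equation}
We write $G'\subset G$ if $G'_t(h)\subset G_t(h)$ a.e.\ for every $t$. An invariant family $G$ is \emph{minimal} if every invariant family $G'\subset G$ equals $G$ a.e.
\end{definition}

The exceptional set in \eqref{eq:inv} may depend on $f$. The family $G_t\equiv Y$ is invariant. Notice that \eqref{eq:inv} at stage $t$ remains true when $G_{t+1}$ is made smaller. In this respect invariance is opposite to the self-generation of Abreu, Pearce, and Stacchetti~\cite{aps}, which requires every current value to be supported by some continuation.

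\begin{theorem}[Characterization of minimal families]\label{thm:minimal}
Every invariant family contains a minimal one. An invariant family is minimal if and only if, for each $t$, the set $G_t(h)$ is a single point a.e.
\end{theorem}

We need two lemmas. The first is an exhaustion argument, which uses the freedom to choose different continuations after different histories.

\begin{lemma}\label{lem:paste}
Let $C:H_{t+1}\to2^Y$ be Borel compact and nonempty a.e. Suppose that Borel sets $E_f\subset H_t$ are given for $f\in S(C)$, and that the relation $h\in E_f$ depends on $f$ only through $f(h,\cdot)$. Then there is $f^*\in S(C)$ such that $P_t(E_f\setminus E_{f^*})=0$ for all $f\in S(C)$.
\end{lemma}

\begin{proof}
Given $f_1,f_2,\ldots\in S(C)$, let $n(h)$ be the least $n$ with $h\in E_{f_n}$, and let $n(h)=1$ if there is none. The function $f(h,z)=f_{n(h)}(h,z)$ belongs to $S(C)$, and $E_f\supset\bigcup_nE_{f_n}$. Applied to a maximizing sequence, this construction gives a function $f^*$ that maximizes $P_t(E_f)$ over $S(C)$. Applied to $f^*$ and any $f\in S(C)$, it gives $P_t(E_{f^*}\cup E_f)\le P_t(E_{f^*})$.
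\end{proof}

The second lemma says that, in a minimal family, the current solution can be forced to lie near any prescribed selector by confining the continuation to a neighborhood of a suitable selector.

\begin{lemma}\label{lem:steer}
Let $G$ be a minimal invariant family, let $g\in S(G_t)$, and let $\eta:H_t\to(0,\infty)$ be Borel. Then there are $g^+\in S(G_{t+1})$ and a Borel function $\eta^+:H_{t+1}\to(0,\infty)$ such that
\[
 Rf(h)\cap G_t[g,\eta](h)\ne\emptyset\quad\text{a.e.,}\qquad\text{for all }f\in S(G_{t+1}[g^+,\eta^+]).
\]
\end{lemma}

\begin{proof}
Consider the Borel compact multifunction
\[
 O(h)=\{y\in G_t(h):d(y,g(h))\ge\eta(h)\}.
\]
For $f\in S(G_{t+1})$, the set $E_f=\{h\in H_t:Rf(h)\cap O(h)=\emptyset\}$ is Borel by (F1). Let $g^+$ be the function provided by Lemma~\ref{lem:paste} for these sets, and let $E=E_{g^+}$.

We first show that $P_t(E)=1$. Define $G'_t=G_t$ on $E$ and $G'_t=O$ outside $E$, and let $G'_s=G_s$ for $s\ne t$. Let $f\in S(G_{t+1})$. Then $Rf$ meets $G'_t$ a.e.\ on $E$, because $G$ is invariant. It also meets $G'_t$ a.e.\ outside $E$, because $P_t(E_f\setminus E)=0$. In particular, $G'_t$ is nonempty a.e. At the other stages, \eqref{eq:inv} is inherited from $G$, since $S(G'_t)\subset S(G_t)$. Thus $G'$ is invariant, and minimality gives $G'_t=G_t$ a.e. Since $g(h)\in G_t(h)\setminus O(h)$ a.e., it follows that $P_t(E)=1$.

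Next, for $n\in\NN$ apply Lemma~\ref{lem:paste} to $C_n=G_{t+1}[g^+,1/n]$ and to the sets $H_t\setminus E_f$. We obtain $f_n\in S(C_n)$ such that
\begin{equation}\label{eq:worst}
 P_t(E_{f_n}\setminus E_f)=0\qquad\text{for all }f\in S(C_n).
\end{equation}
By Fubini's theorem, almost every $h$ lies in $E$ and satisfies $d_{x_h}(f_n(h,\cdot),g^+(h,\cdot))\le1/n$ for all $n$. Every such $h$ belongs to some $E_{f_n}$. Otherwise there would be points $y_n\in Rf_n(h)\cap O(h)$ for all $n$. By compactness and (R1), a limit point of this sequence would lie in $Rg^+(h)\cap O(h)$, which is empty.

Let $n(h)$ be the least $n$ with $h\in E_{f_n}$, with $n(h)=1$ on the null set where there is none. Put $\eta^+(h,z)=1/n(h)$, and let $f\in S(G_{t+1}[g^+,\eta^+])$. For fixed $n$, the function equal to $f$ on $\{h:n(h)=n\}\times X$ and to $g^+$ elsewhere belongs to $S(C_n)$. By \eqref{eq:worst}, almost every $h$ with $n(h)=n$ lies in $E_f$. Hence $Rf\cap O=\emptyset$ a.e. Since $Rf$ meets $G_t$ a.e., it meets $G_t\setminus O\subset G_t[g,\eta]$ a.e.
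\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimal}]
Let $\{y_j\}_{j\in\NN}$ be dense in $Y$. On invariant families consider the bounded functional
\[
 m(G)=\sum_{t\ge0}\sum_{j\ge1}2^{-t-j}\int_{H_t}d(y_j,G_t(h))\,P_t(dh),
\]
whose integrands are measurable by (F1). If $G'\subset G$, then $m(G')\ge m(G)$. Equality holds only if $G'=G$ a.e., because a nonempty compact set is determined by its distances from the points $y_j$.

Given an invariant family $G^1$, choose successively invariant families $G^{n+1}\subset G^n$ such that $m(G^{n+1})\ge m(G')-1/n$ for all invariant $G'\subset G^n$. Let $G_t(h)=\bigcap_nG^n_t(h)$. These multifunctions are Borel compact and nonempty a.e. If $f\in S(G_{t+1})$, then $f\in S(G^n_{t+1})$ for all $n$. Therefore, for almost every $h$, the sets $Rf(h)\cap G_t^n(h)$ are nonempty, compact, and decreasing in $n$. Their intersection is nonempty, so $G$ is invariant. Every invariant $G'\subset G$ satisfies
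\[
 m(G')\le m(G^{n+1})+1/n\le m(G)+1/n,\qquad n\in\NN.
\]
Hence $G$ is minimal.

An invariant family of single points is clearly minimal. Conversely, let $G$ be minimal, and fix $t\ge0$, $g\in S(G_t)$, and $\varepsilon>0$. Start with $(g_t,\eta_t)=(g,\varepsilon)$, and use Lemma~\ref{lem:steer} to define $(g_{s+1},\eta_{s+1})=(g_s^+,\eta_s^+)$ for all $s\ge t$. Put
\[
 G'_s=\begin{cases}G_s&\text{if }s<t,\\ G_s[g_s,\eta_s]&\text{if }s\ge t.\end{cases}
\]
This family satisfies \eqref{eq:inv} at stages $s\ge t$ by Lemma~\ref{lem:steer}, and at stages $s<t$ because $G$ does. By minimality, $G_t=G_t[g,\varepsilon]$ a.e. Taking $\varepsilon=1,1/2,1/3,\dots$ gives $G_t(h)=\{g(h)\}$ a.e.
\end{proof}

\subsection{Solutions at all histories}\label{sub:everywhere}

To obtain a solution at every history, we choose measurably an almost everywhere solution for each initial state, and we restart whenever an exceptional history is reached.

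\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) By Theorem~\ref{thm:minimal}, there is an invariant family with $G_t=\{v_t\}$ a.e., where $v_t\in S(G_t)$. Let $v=v_t$ on $H_t$. Then \eqref{eq:inv} with $f=v_{t+1}$ is \eqref{eq:rec}.

(ii) Fix a countable algebra generating the Borel $\sigma$-field of $H$. Let $\xi_1,\xi_2,\dots$ enumerate the functions on $H$ that are simple with respect to this algebra and take values in a fixed countable dense subset of $Y$. For each probability measure on $H$, every Borel function $H\to Y$ is a limit in measure, and hence an almost everywhere limit, of a sequence of these functions. For $\theta\in\Theta=\NN^\NN$, let $\Xi(\theta,h)=\lim_k\xi_{\theta_k}(h)$ if the limit exists, and let $\Xi(\theta,h)$ be a fixed point of $Y$ otherwise. The function $\Xi$ is Borel.

For $h\in H$, let $z_1,z_2,\dots$ be the successive states of the chain with kernel $\lambda$ started from $x_h$. Let $Q(\cdot|h)\in\PP(H)$ be the mixture, with weights $2^{-s-1}$, of the distributions of $(h,z_1,\dots,z_s)$, $s\ge0$. Then $Q$ is a Borel kernel, and
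\begin{equation}\label{eq:Q}
 Q(\cdot|h)=\tfrac12\delta_h+\tfrac12\int_XQ(\cdot|(h,z))\,\lambda(dz|x_h).
\end{equation}
By (R2) and (F3), the sets
\[
 Z=\bigl\{(\theta,h):\Xi(\theta,h)\in R\bigl(x_h,\Xi(\theta,(h,\cdot))\bigr)\bigr\},\qquad
 W=\{(\theta,h):Q(Z_\theta|h)=1\}
\]
are Borel, where $Z_\theta$ is the section of $Z$ at $\theta$. By \eqref{eq:Q}, we have $W\subset Z$, and
\begin{equation}\label{eq:W}
 (\theta,h)\in W\quad\Longrightarrow\quad(\theta,(h,z))\in W\ \text{ for $\lambda(\cdot|x_h)$-almost every }z.
\end{equation}

Fix $x\in X=H_0$. Take the function from (i) for $p=\delta_x$, and choose $\theta$ so that $\Xi(\theta,\cdot)$ equals this function $Q(\cdot|x)$-a.e. Since $Q(\cdot|x)=\sum_t2^{-t-1}P_t^{\delta_x}$, Fubini's theorem and (R1) give $(\theta,x)\in W$. By (F2), there is a universally measurable map $\vartheta:X\to\Theta$ with $(\vartheta(x),x)\in W$ for all $x$.

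Define $\psi:H\to W$ by induction on the length of the history. Put $\psi(x)=(\vartheta(x),x)$. If $\psi(h)=(\theta,k)$, put
\[
 \psi(h,z)=\begin{cases}(\theta,(k,z))&\text{if this pair belongs to }W,\\ (\vartheta(z),z)&\text{otherwise.}\end{cases}
\]
By (F3), the function $v=\Xi\circ\psi$ is universally measurable. Let $h\in H$ and $\psi(h)=(\theta,k)$. Then $x_k=x_h$, and \eqref{eq:W} gives $v(h,z)=\Xi(\theta,(k,z))$ for $\lambda(\cdot|x_h)$-almost every $z$. Since $(\theta,k)\in Z$,
\[
 v(h)=\Xi(\theta,k)\in R\bigl(x_h,\Xi(\theta,(k,\cdot))\bigr)=R(x_h,v(h,\cdot)).
\]

(iii) Let $\bar v$ be the function from (i) for $p=\lambda$. By (R2) and (F1), the multifunction $x\mapsto R(x,\bar v|_{H_0})$ has a Borel selector $r$. Repeat the construction in (ii) with a one-point set $\Theta=\{\theta\}$ and with $\Xi(\theta,x)=r(x)$ and $\Xi(\theta,(x_0,\dots,x_t))=\bar v(x_1,\dots,x_t)$ for $t\ge1$. Then $(\theta,x)\in W$ for every $x$. The map $\vartheta$ is constant, so $\psi$ and $v$ are Borel.
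\end{proof}

\section{Equilibria in discontinuous and robust stochastic games}\label{sec:games}

There are players $i=1,\dots,N$ and a discount factor $\alpha\in(0,1)$. At state $x$, player $i$ chooses an action from a nonempty, possibly noncompact set $\Phi_i(x)\subset A_i$, where $\Gr(\Phi_i)$ is Borel. We take the ambient space $A_i$ to be compact metric. This loses no generality, because every Borel space is homeomorphic to a Borel subset of the Hilbert cube. Put $\Phi(x)=\prod_i\Phi_i(x)$. The subscript $-i$ refers to all players other than $i$.

Model uncertainty is described by a parameter $b\in\NN$. Player $i$ has a Borel cost $c_i(x,a,b)\ge0$, with $\sup_bc_i(x,a,b)<\infty$, and a Borel transition kernel $q_i(dz|x,a,b)$, defined for $a\in\Phi(x)$. A countable parameter set is natural here, because a dominated set of probability measures on $X$ is separable in total variation. Ordinary stochastic games are those in which nothing depends on $b$ and all $q_i$ coincide.

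A \emph{full history} is a feasible sequence $\omega=(x_0,a_0,\dots,x_{t-1},a_{t-1},x_t)$ of states and action profiles. A \emph{strategy} $\pi_i$ is a universally measurable kernel that assigns to $\omega$ a distribution on $\Phi_i(x_t)$. The players randomize independently. A \emph{rule of nature} $\nu$ chooses $b_t$ as a universally measurable function of $\omega$ and $a_t$. As in robust dynamic programming~\cite{iyengar,ne}, player $i$ evaluates a profile $\pi$ after $\omega$ by the worst-case cost
\[
 J_i(\omega,\pi)=\sup_\nu\ \EE^{\pi,\nu}_{i,\omega}\sum_{s=0}^\infty\alpha^sc_i(x_{t+s},a_{t+s},b_{t+s}),
\]
where the states evolve according to $q_i$. The profile $\pi$ is a \emph{subgame-perfect equilibrium} if $J_i(\omega,\pi)\le J_i(\omega,(\pi_i',\pi_{-i}))$ for every player $i$, every full history $\omega$, and every strategy $\pi'_i$.

For a vector $f=(f_1,\dots,f_N)$ of nonnegative universally measurable functions on $X$, define the worst-loss functions
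\begin{equation}\label{eq:F}
 F_i(x,a,f)=\sup_{b\in\NN}\Bigl\{c_i(x,a,b)+\alpha\int_Xf_i(z)\,q_i(dz|x,a,b)\Bigr\}.
\end{equation}
We make three assumptions. The first controls unbounded costs, and the second is domination at each state.

\begin{enumerate}[label=(G\arabic*)]
\item There are Borel functions $w_i:X\to[1,\infty)$, Borel compact multifunctions $K_i\subset\Phi_i$ with nonempty values, and constants $\gamma\in(0,1)$ and $C\ge0$ such that, for all $i$ and $x$:
\begin{enumerate}[label=(\alph*)]
\item $\alpha\int w_i(z)\,q_i(dz|x,a,b)\le\gamma w_i(x)+Cc_i(x,a,b)$ for all $a\in\Phi(x)$ and $b$;
\item $c_i(x,a,b)\ge w_i(x)$ for all $b$ and all $a\in\Phi(x)$ with $a_i\notin K_i(x)$;
\item some $a_i^0\in K_i(x)$ satisfies $F_i(x,(a_i^0,a_{-i}),w)\le w_i(x)$ for all $a_{-i}\in K_{-i}(x)$.
\end{enumerate}
\item There is a Borel stochastic kernel $\lambda$ such that $q_i(\cdot|x,a,b)\ll\lambda(\cdot|x)$ for all $i$, $x$, $b$, and $a\in K(x)=\prod_jK_j(x)$.
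\end{enumerate}

For a Borel $f$ with $0\le f_i\le w_i$ for all $i$, let $\Gamma(x,f)$ be the one-step game with action sets $K_i(x)$ and costs $F_i(x,\cdot,f)$. Let $U_i(\sigma)$ denote the expected cost of player $i$ in this game under $\sigma\in\prod_j\PP(K_j(x))$.

\begin{enumerate}[label=(G\arabic*),start=3]
\item There are Borel selectors $\varphi_{i1},\varphi_{i2},\dots$ of $K_i$, $i=1,\dots,N$, such that every game $\Gamma(x,f)$ has the following properties:
\begin{enumerate}[label=(\alph*)]
\item the functions $F_i(x,\cdot,f)$ are bounded on $K(x)$, and their sum is \lsc{} on $K(x)$;
\item if $U_i(\sigma)<r$, then there is $k$ such that $U_i(\varphi_{ik}(x),\sigma'_{-i})<r$ for all $\sigma'_{-i}$ in a neighborhood of $\sigma_{-i}$.
\end{enumerate}
\end{enumerate}

Condition (G3b) says that $U_i$, with parameter $\sigma_{-i}$, is \FPTusc{} along constant feasible paths. In game theory this property is called payoff security~\cite{reny}. The countable list of selectors is needed only for measurability.

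\begin{theorem}[Existence of subgame-perfect equilibria]\label{thm:game}
Under (G1)--(G3), there is a subgame-perfect equilibrium in which every strategy depends only on the sequence of states $(x_0,\dots,x_t)$. If $\lambda(\cdot|x)$ does not depend on $x$, then the strategies can be chosen Borel.
\end{theorem}

In particular, the players do not have to observe each other's actions. The next lemma is the form of the maximum theorem needed for the proof. Its argument is standard in the theory of discontinuous games.

\begin{lemma}\label{lem:closed}
Under (G3), each game $\Gamma(x,f)$ has a mixed Nash equilibrium. Suppose that $F_i(x,\cdot,f^n)\to F_i(x,\cdot,f)$ uniformly on $K(x)$ for each $i$, that $\sigma^n$ is an equilibrium of $\Gamma(x,f^n)$ with cost vector $r^n$, and that $(\sigma^n,r^n)\to(\sigma,r)$. Then $\sigma$ is an equilibrium of $\Gamma(x,f)$ with cost vector $r$.
\end{lemma}

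\begin{proof}
By Reny~\cite[Proposition 5.1 and Corollary 5.2]{reny}, a game with compact Hausdorff action sets and bounded measurable payoffs has a mixed equilibrium if the sum of the payoffs is \usc{} and the mixed extension is payoff secure. This applies to the payoffs $-F_i$.

Let $U_i$ refer to $\Gamma(x,f)$, and let $U_i^*(\sigma_{-i})=\inf_\tau U_i(\tau,\sigma_{-i})$. Uniform convergence and the equilibrium property of $\sigma^n$ imply that $U_i(\sigma^n)\to r_i$ and $U_i^*(\sigma^n_{-i})\to r_i$. By (G3b) and (F4), $U_i^*$ is \usc{}. Hence
\[
 r_i\le U_i^*(\sigma_{-i})\le U_i(\sigma),\qquad i=1,\dots,N.
\]
The product measures converge weakly, so (G3a) gives $\sum_iU_i(\sigma)\le\sum_ir_i$. Thus all the displayed inequalities are equalities.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:game}]
Let $Y=\prod_i\PP(A_i)\times[0,1]^N$. For a Borel function $g:X\to Y$, let $f_i(z)$ be $w_i(z)$ times the $i$th real coordinate of $g(z)$. Define $R(x,g)$ as the set of pairs $(\sigma,y)\in Y$ such that $\sigma$ is an equilibrium of $\Gamma(x,f)$ and $U_i(\sigma)=w_i(x)y_i$ for all $i$. By (G1c), the equilibrium costs of player $i$ lie in $[0,w_i(x)]$. Hence $R(x,g)\ne\emptyset$ by Lemma~\ref{lem:closed}.

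If $d_x(g^n,g)\to0$, then $|f_i^n-f_i|\le\varepsilon_nw_i$ holds $\lambda(\cdot|x)$-a.e., where $\varepsilon_n\to0$. By (G2),
\[
 |F_i(x,a,f^n)-F_i(x,a,f)|\le\varepsilon_nF_i(x,a,w),\qquad a\in K(x).
\]
The function $F_i(x,\cdot,w)$ is bounded on $K(x)$, so Lemma~\ref{lem:closed} yields (R1). By (G3b), the relation $(\sigma,y)\in R(x,g)$ is equivalent to the countably many conditions
\[
 \sigma_i(K_i(x))=1,\qquad w_i(x)y_i=U_i(\sigma)\le U_i(\varphi_{ik}(x),\sigma_{-i}),\qquad i\le N,\ k\in\NN.
\]
Since the supremum in \eqref{eq:F} is countable, (F3) yields (R2).

Let $v(h)=(\sigma(h),y(h))$ be given by Theorem~\ref{thm:main}(ii), or by Theorem~\ref{thm:main}(iii) if $\lambda$ is constant. Put $V_i(h)=w_i(x_h)y_i(h)$. For every $h\in H$,
\begin{align}
 V_i(h)&=\int F_i(x_h,a,V(h,\cdot))\,\sigma(da|h),\label{eq:eq}\\
 V_i(h)&\le\int F_i(x_h,(a_i,a_{-i}),V(h,\cdot))\,\sigma_{-i}(da_{-i}|h),\qquad a_i\in\Phi_i(x_h).\label{eq:ineq}
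\end{align}
For $a_i\in K_i(x_h)$, inequality \eqref{eq:ineq} is the equilibrium condition. For the other actions it follows from (G1b) and $V_i(h)\le w_i(x_h)$.

Regard $\sigma$ as a strategy profile. Fix a full history $\omega$, and let $h\in H_t$ be its sequence of states. For any rule of nature, iteration of \eqref{eq:eq} and the inequality $V_i\ge0$ bound the expected discounted cost by $V_i(h)$. Hence $J_i(\omega,\sigma)\le V_i(h)$.

Now let $\pi_i$ be a strategy with $J_i(\omega,(\pi_i,\sigma_{-i}))<\infty$, and let $\varepsilon>0$. The supremum in \eqref{eq:F} is finite for $0\le f\le w$, by (G1a). At each sequence of states $h'$ and action profile $a$, let nature choose the least $b$ that attains $F_i(x_{h'},a,V(h',\cdot))$ within $\varepsilon$. This rule is universally measurable by (F3). For the resulting process, put
\[
 e_s=\alpha^s\EE c_i(x_{t+s},a_{t+s},b_{t+s}),\qquad m_s=\alpha^s\EE w_i(x_{t+s}).
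\]
Then $\sum_se_s\le J_i(\omega,(\pi_i,\sigma_{-i}))<\infty$. By (G1a), $m_{s+1}\le\gamma m_s+Ce_s$, so $m_s\to0$. Iteration of \eqref{eq:ineq} gives
\[
 V_i(h)\le\sum_{s<n}e_s+m_n+\frac{\varepsilon}{1-\alpha}.
\]
Letting $n\to\infty$ and then $\varepsilon\to0$, we obtain $J_i(\omega,\sigma)\le V_i(h)\le J_i(\omega,(\pi_i,\sigma_{-i}))$.
\end{proof}

Condition (G3b) can be checked on pure actions by means of the uniform payoff security of Monteiro and Page~\cite{mpage}. In the upper limits below, $a'_{-i}=a_{-i}$ is allowed.

\begin{lemma}[cf.\ \cite{mpage}]\label{lem:secure}
Let $F_i(x,\cdot,f)$ be bounded on $K(x)$. Suppose that, for each $a_i\in K_i(x)$ and $\varepsilon>0$, there is $k$ such that
\begin{equation}\label{eq:secure}
 \limsup_{a'_{-i}\to a_{-i}}F_i(x,(\varphi_{ik}(x),a'_{-i}),f)\le F_i(x,(a_i,a_{-i}),f)+\varepsilon\qquad\text{for all }a_{-i}\in K_{-i}(x).
\end{equation}
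Then (G3b) holds for player $i$ in $\Gamma(x,f)$.
\end{lemma}

\begin{proof}
If $U_i(\sigma)<r$, choose $a_i$ and $\varepsilon>0$ with $U_i(a_i,\sigma_{-i})+\varepsilon<r$, and take the corresponding $k$. The left side of \eqref{eq:secure} is a bounded \usc{} function of $a_{-i}$ whose integral against $\sigma_{-i}$ is less than $r$. Its integral against $\sigma'_{-i}$ is therefore less than $r$ for $\sigma'_{-i}$ near $\sigma_{-i}$, and this integral is at least $U_i(\varphi_{ik}(x),\sigma'_{-i})$.
\end{proof}

For bounded costs, we obtain a statement with separate conditions on costs and transitions.

\begin{corollary}[Bounded discontinuous costs]\label{cor:bounded}
Let the sets $\Phi_i(x)$ be compact, and let the costs $c_i(x,a)$ be bounded and independent of $b$. Suppose that there are Borel selectors $\varphi_{ik}$ of $\Phi_i$ such that, for each $x$ and $i$:
\begin{enumerate}
\item the function $\sum_jc_j(x,\cdot)$ is \lsc{};
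\item for each $a_i\in\Phi_i(x)$ and $\varepsilon>0$, some $\varphi_{ik}(x)$ within distance $\varepsilon$ of $a_i$ satisfies
\[
 \limsup_{a'_{-i}\to a_{-i}}c_i(x,(\varphi_{ik}(x),a'_{-i}))\le c_i(x,(a_i,a_{-i}))+\varepsilon\qquad\text{for all }a_{-i}\in\Phi_{-i}(x);
\]
\item the function $a\mapsto\sup_b\int g(z)\,q_i(dz|x,a,b)$ is continuous for each bounded Borel $g$.
\end{enumerate}
Then there is a subgame-perfect equilibrium whose strategies depend only on the sequence of states.
\end{corollary}

\begin{proof}
Assumption (G1) holds with $K_i=\Phi_i$, $w_i\equiv(1+\sup c_i)/(1-\alpha)$, $\gamma=\alpha$, and $C=0$. Let $\lambda(\cdot|x)$ be a mixture, with fixed positive weights, of the countably many measures $q_i(\cdot|x,(\varphi_{1k_1}(x),\dots,\varphi_{Nk_N}(x)),b)$. If $\lambda(E|x)=0$, then the continuous function $a\mapsto\sup_bq_i(E|x,a,b)$ vanishes on a set that is dense in $\Phi(x)$ by (ii). This proves (G2). Finally, $F_i(x,\cdot,f)$ is the sum of $c_i(x,\cdot)$ and a uniformly continuous function. Thus (G3) follows from (i), (ii), and Lemma~\ref{lem:secure}.
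\end{proof}

Conditions (i) and (ii) hold for continuous costs, by (F1). They also hold for Bertrand competition, where $a_i\in[0,1]$ is a price, the firms with the lowest price share one unit of demand, and $c_i$ is one minus the revenue. In that case $\sum_ic_i=N-\min_ia_i$, and (ii) is satisfied by a slightly lower rational price, or by the price $0$ if $a_i=0$.

For ordinary games with continuous costs, the theorem of \cite{mp} gives Borel strategies without a common dominating measure, which Theorem~\ref{thm:game} does not. Example~\ref{ex:borel} shows that this stronger conclusion is false under (G1)--(G3). The weakly continuous models of \cite{hrr,hs} need not satisfy (G2) or (G3), so those results and Theorem~\ref{thm:game} do not contain each other.

\section{Counterexamples}\label{sec:examples}

The method of \cite{mp} rests on compactness of the set of all one-step values generated by the selectors of a compact-valued multifunction. A Berge recursion need not have this property.

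\begin{example}[The set of generated values may not be closed]\label{ex:nonclosed}
Let $X=[0,1]$, let $\lambda$ be Lebesgue measure, let $Y=[-1,1]$, and put
\[
 R(x,f)=\Bigl\{\int_0^1f(z)^2\,dz-\max_{0\le s\le1}\Bigl|\int_0^sf(z)\,dz\Bigr|\Bigr\}.
\]
This recursion is single-valued and Lipschitz in $f$. Its values at the Rademacher functions converge to $1$. The value $1$ is not attained, since it would require both $|f|=1$ and $f=0$ almost everywhere.
\end{example}

\begin{example}[Upper semicontinuity cannot be omitted]
Let $X$ be a single point and $Y=[0,1]$. Put $R(f)=\{f/2\}$ for $f>0$ and $R(0)=\{1\}$. The values are nonempty and compact, and (R2) holds. A solution of \eqref{eq:rec} would satisfy $v_t>0$ for all $t$, and hence $v_t=2^tv_0$. This is impossible in $[0,1]$.
\end{example}

\begin{example}[Solutions may have to depend on past states]
Let $X=\NN$, let $\lambda$ be a probability measure with full support, and let $Y=\{0,1\}$. Put $\Psi f=\one_{\{k+1\}}$ if $f=\one_{\{k\}}$ for some $k$, and $\Psi f=\one_{\{1\}}$ otherwise. Then $R(x,f)=\{(\Psi f)(x)\}$ is a Berge recursion, because $d_x$ is the discrete metric and $\Psi$ is Borel on $\{0,1\}^\NN$. A solution of the form $v(x_0,\dots,x_t)=f_t(x_t)$ would satisfy $f_t=\Psi f_{t+1}$. Then $f_t=\one_{\{k_t\}}$ with $k_t\in\NN$ and $k_{t+1}=k_t-1$ for all $t$, which is impossible.
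\end{example}

The last example shows that universal measurability cannot be replaced with Borel measurability in Theorem~\ref{thm:game}, even if strategies may depend on past actions. Consequently, it cannot be replaced in Theorem~\ref{thm:main}(ii).

\begin{example}[A robust game with no Borel subgame-perfect equilibrium]\label{ex:borel}
A \emph{tree} is a nonempty set of finite sequences in $\NN$ that is closed under taking initial segments. Trees form a compact metrizable space $\mathcal T$. If the one-term sequence $(b)$ belongs to $T$, then $T_b=\{s:(b,s)\in T\}$ is a \emph{child} of $T$. A tree is \emph{well-founded} if it has no infinite branch. On well-founded trees define, by induction on rank, $g(T)=1$ if every child $T_b$ has $g(T_b)=0$, and $g(T)=0$ otherwise.

Let $N=2$ and $X=(\mathcal T\times\{1,2\})\cup\{\Delta\}$, where $\Delta$ is absorbing and costless. At the state $(T,i)$ only player $i$ has a choice. If she \emph{stops}, she pays $\alpha/2$, and the next state is $\Delta$. If she \emph{continues}, her opponent pays $1$, and the next state is $(T_b,3-i)$ if $(b)\in T$ and $\Delta$ otherwise, where $b$ is chosen by nature. There are no other costs. The action sets are finite, so the hypotheses of Corollary~\ref{cor:bounded} hold.

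Consider any subgame-perfect equilibrium. We claim that, after every full history ending in $(T,i)$ with $T$ well-founded, player $i$ continues with probability $g(T)$. Assume this for the children of $T$. If some child has $g=1$, then the worst-case cost of continuing is at least $\alpha$, because nature can choose that child. If there is no such child, then continuing costs $0$. Since stopping costs $\alpha/2$, the claim follows by induction on rank.

Let $\mathcal C$ be the class of sets $B\subset\{0,1\}^\NN$ such that $\one_B=g\circ\tau$ for some continuous map $\tau:\{0,1\}^\NN\to\mathcal T$ with well-founded values. This class contains the clopen sets. If $B_1,B_2,\ldots\in\mathcal C$, then attaching the corresponding trees to a common root shows that the complement of $\bigcup_nB_n$ is in $\mathcal C$. Hence $\mathcal C$ contains all Borel sets.

Suppose that the strategy of player 1 is Borel. Then the set of trees $T$ for which she continues with probability one at the initial state $(T,1)$ belongs to some countable level of the Borel hierarchy. By the claim, every Borel subset of $\{0,1\}^\NN$ is a continuous preimage of this set and so belongs to the same level. This contradicts the strictness of the Borel hierarchy \cite[Theorem 22.4]{kechris}.
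\end{example}

\section{Robust inventory competition with setup costs}\label{sec:inventory}

Each of $N$ firms runs a periodic-review inventory system of the kind considered in \cite[Section 6]{fkk}. Firm $i$ has an order limit $L_i\in(0,\infty]$ and a storage capacity $M_i\in(0,\infty]$. Let
\[
 X=\{x\in\RR^N:x_i\le M_i\text{ for all }i\},\qquad \Phi_i(x)=\{a_i\in[0,\infty):a_i\le L_i,\ x_i+a_i\le M_i\}.
\]
If the demand vector is $D\in[0,\infty)^N$, then the next state is $T(x+a-D)$, and firm $i$ pays
\[
 \kappa_i\one_{\{a_i>0\}}+\rho_ia_i+\ell_i(x+a-D),
\]
where $\kappa_i\ge0$ and $\rho_i>0$. Let $n_i(z)=z_i^++\sum_jz_j^-$ be the stock of firm $i$ plus the total shortage. The map $T:X\to X$ and the holding and shortage costs $\ell_i:X\to[0,\infty)$ are arbitrary Borel functions such that, for some constant $C_0$,
\begin{equation}\label{eq:growth}
 n_i(T(z))\le n_i(z),\qquad \ell_i(z)\le C_0(1+n_i(z)),\qquad z\in X,\ i\le N.
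\end{equation}
This covers backorders, $T(z)=z$, and lost sales, $T_i(z)=z_i^+$. It also covers $T_i(z)=(z_i-\sum_{j\ne i}\theta_{ji}z_j^-)^+$, where a fraction $\theta_{ji}$ of the unserved customers of firm $j$ turns to firm $i$.

Firm $i$ knows only that in each period $D$ has one of the densities $p_{ib}$, $b\in\NN$. We assume that, for some function $\bar p$ on $[0,\infty)^N$,
\begin{equation}\label{eq:envelope}
 p_{ib}\le\bar p\quad\text{for all }i,b,\qquad \int(1+|\xi|)\,\bar p(\xi)\,d\xi<\infty,
\end{equation}
where $|\xi|=\sum_j|\xi_j|$. An uncountable set of densities below $\bar p$ can be replaced by a countable subset dense in $L^1((1+|\xi|)d\xi)$, without changing the worst-case expectations of functions of linear growth. For instance, the set of all densities bounded by a fixed multiple of a nominal density gives nested conditional value-at-risk. Let $c_i(x,a,b)$ be the expected payment and $q_i(\cdot|x,a,b)$ the distribution of the next state under $p_{ib}$.

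\begin{theorem}\label{thm:inventory}
Under \eqref{eq:growth} and \eqref{eq:envelope}, the inventory game has a subgame-perfect equilibrium in Borel strategies that depend only on past and present inventory levels.
\end{theorem}

\begin{proof}
Let $\mu=\int|\xi|\bar p(\xi)\,d\xi$ and $\gamma=(1+\alpha)/2$. Choose $r,\beta\ge1$ such that $\alpha(r+\mu)\le\gamma r$ and $(1-\gamma)\beta\ge C_0(1+\mu)$. Put
\[
 w_i=\beta(r+n_i),\qquad K_i(x)=\{a_i\in\Phi_i(x):\rho_ia_i\le w_i(x)\}=[0,k_i(x)].
\]
Condition (G1b) is immediate. Since $n_i(x+a-\xi)\le n_i(x)+a_i+|\xi|$ for $\xi\ge0$,
\[
 \alpha\int w_i(z)\,q_i(dz|x,a,b)\le\alpha\beta\bigl(r+\mu+n_i(x)+a_i\bigr)\le\gamma w_i(x)+\beta a_i.
\]
This gives (G1a) with $C=\beta/\min_j\rho_j$. For $a_i=0$, it also gives
\[
 F_i(x,a,w)\le C_0(1+\mu+n_i(x))+\gamma w_i(x)\le w_i(x),
\]
which is (G1c). Assumption (G2) holds with $\lambda$ equal to the image under $T$ of a probability measure equivalent to Lebesgue measure on $X$. This measure does not depend on $x$.

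To verify (G3), let $0\le f\le w$ be Borel. The function $g=\ell_i+\alpha f_i\circ T$, extended by zero outside $X$, has at most linear growth, and
\[
 F_i(x,a,f)=\kappa_i\one_{\{a_i>0\}}+\rho_ia_i+\psi_i(x+a),\qquad \psi_i(y)=\sup_b\int g(y-\xi)p_{ib}(\xi)\,d\xi.
\]
We have
\[
 |\psi_i(y')-\psi_i(y)|\le\int|g(y'-\xi)-g(y-\xi)|\,\bar p(\xi)\,d\xi.
\]
As $y'\to y$, the difference $g(y'-\cdot)-g(y-\cdot)$ tends to zero in measure on bounded sets, by continuity of translations in $L^1_{\mathrm{loc}}$. For $y'$ near $y$, the integrand is bounded by a constant multiple of $(1+|\xi|)\bar p(\xi)$. Hence $\psi_i$ is continuous. Thus $F_i(x,\cdot,f)$ is bounded and \lsc{} on $K(x)$, which gives (G3a).

As selectors take the functions $x\mapsto sk_i(x)$ with rational $s\in[0,1]$. If $a_i=0$, then \eqref{eq:secure} holds with $s=0$. If $a_i>0$, then it holds when $sk_i(x)$ is close enough to $a_i$, by uniform continuity of $\psi_i$ on $x+K(x)$. Lemma~\ref{lem:secure} gives (G3b), and Theorem~\ref{thm:game} applies.
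\end{proof}

\section{Time-inconsistent control}\label{sec:consistent}

The space $Y$ in Theorem~\ref{thm:main} may be infinite-dimensional. This is useful even for a single decision maker. Let $A$ be a compact metric space, and let $\Phi:X\to2^A$ be Borel compact with nonempty values. Let $c:\Gr(\Phi)\to[0,1]$ be Borel and \lsc{} in the action. Let $q(dz|x,a)$ be a Borel kernel such that $q(E|x,\cdot)$ is continuous for each $x$ and each Borel set $E$. After rescaling costs, these conditions hold for the inventory model of \cite[Section 6]{fkk} with lost sales, finite storage capacity, and a demand density.

A \emph{policy} is a universally measurable function $\phi:H\to A$ with $\phi(h)\in\Phi(x_h)$. For $s\in\NN$, let $e_s^\phi(h,a)$ be the expected cost incurred $s$ periods after $h$, if $a$ is used at $h$ and $\phi$ is used afterwards. The decision maker at $h$ minimizes
\begin{equation}\label{eq:self}
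 c(x_h,a)+\Psi\bigl(x_h,e_1^\phi(h,a),e_2^\phi(h,a),\dots\bigr),\qquad a\in\Phi(x_h),
\end{equation}
where $\Psi:X\times[0,1]^\NN\to\RR$ is Borel, and $\Psi(x,\cdot)$ is continuous in the product topology for each $x$. An example is $\Psi(x,e)=\sum_s\delta_se_s$ for an arbitrary summable sequence of nonnegative discount weights. Following Strotz~\cite{strotz}, we call $\phi$ \emph{consistent} if $\phi(h)$ minimizes \eqref{eq:self} for every $h$. Ja\'skiewicz and Nowak~\cite{jn} studied Markov equilibria on Borel spaces for quasi-hyperbolic discounting. In that case one discounted sum describes the future, whereas here the whole sequence of expected costs is needed.

\begin{theorem}[Existence of consistent policies]\label{thm:consistent}
Under the assumptions of this section, a nonrandomized consistent policy exists.
\end{theorem}

\begin{proof}
Let $\varphi_k$ be Borel selectors of $\Phi$ with dense values, and let $\lambda(\cdot|x)=\sum_k2^{-k}q(\cdot|x,\varphi_k(x))$. By continuity, $q(\cdot|x,a)\ll\lambda(\cdot|x)$ for all $a\in\Phi(x)$. Let $Y=A\times[0,1]^\NN$. For a Borel function $f=(f_0,f_1,f_2,\dots):X\to Y$, where $f_0$ is the $A$-valued coordinate, put
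\[
 I_s(x,f,a)=\int f_s(z)\,q(dz|x,a),\qquad u_x(f,a)=c(x,a)+\Psi\bigl(x,(I_s(x,f,a))_{s\in\NN}\bigr),
\]
and
\[
 R(x,f)=\bigl\{\bigl(a,c(x,a),I_1(x,f,a),I_2(x,f,a),\dots\bigr):a\text{ minimizes }u_x(f,\cdot)\text{ on }\Phi(x)\bigr\}.
\]
Fix $x$, and give the set of functions $f$ the topology of $d_x$. Each $I_s$ is jointly continuous in $(f,a)$, and therefore so is the second term of $u_x$. Thus $u_x$ is \lsc{} and \FPTusc{}. By (F4), $R(x,f)\ne\emptyset$. Moreover, if $f^n\to f$, the action $a^n$ minimizes $u_x(f^n,\cdot)$, and $a^n\to a$, then (F4) shows that $a$ minimizes $u_x(f,\cdot)$ and $u_x(f^n,a^n)\to u_x(f,a)$. It follows that $c(x,a^n)\to c(x,a)$, although $c$ may be discontinuous. This proves (R1).

If $f$ depends on a parameter $\omega$ as in (R2), then the level sets $\{a\in\Phi(x):u_x(f,a)\le r\}$ form a Borel compact multifunction of $(x,\omega)$. By (F1), the minimum of $u_x(f,\cdot)$ is Borel in $(x,\omega)$, and (R2) follows.

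Let $v=(\phi,v_1,v_2,\dots)$ be given by Theorem~\ref{thm:main}(ii). Then, at every history,
\[
 v_1(h)=c(x_h,\phi(h)),\qquad v_{s+1}(h)=\int v_s(h,z)\,q(dz|x_h,\phi(h)).
\]
By induction, $v_s(h)$ is the expected cost $s-1$ periods after $h$ under $\phi$. Hence $I_s(x_h,v(h,\cdot),a)=e^\phi_s(h,a)$, and $\phi(h)$ minimizes \eqref{eq:self}.
\end{proof}

\end{document}
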